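\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,microtype,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{What Is Hindsight Worth?\\Certifying the Best of $K$ Reviewers Without a Model\\When the Evidence Is Unpredictable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auditor buys reviews and answer keys until it can prove which of $K$ procedures has the most correct answers on a batch. Bui and Mai showed that an evaluator holding the completed record can construct such a proof at $O(\log K)$ times the minimum price, while an auditor who must search can lose a factor linear in the batch size. We determine the price of search when every purchase has probability at least $\tau$ of matching, and at least $\tau$ of contradicting, each value already seen on its item. With ties broken by menu order, one polynomial-time policy certifies the winner at expected price $O(\tau^{-1}\log K)$ times that of the cheapest certificate in hindsight. It knows neither the law of the record nor $\tau$. The bound holds for categorical answers, any batch size, any prices for reviews and keys, and arbitrary dependence among fields. It is tight up to a constant, even for independent keys, a known law and unlimited computation. When only keys are bought, the same price is attainable for arbitrary real scores, without a running-time guarantee. The tie rule matters: if any tied procedure may be returned, the price of search is linear in $K$ up to logarithmic factors, for constant $\tau$. The main tool divides the price of each key among the procedures that it could expose, as a Lindahl equilibrium divides the price of a public good. These payments prove that a constant fraction of the remaining procedures have no cheap certificate.
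\end{abstract}

\section{Introduction}
Suppose a team can justify keeping its draft answers as soon as one of 1,000 unopened reviews agrees with the draft, and that exactly one does. Someone who has read the archive needs one purchase. The team needs about 500. This is the example by which Bui and Mai \cite{bm} separate the price of a proof from the price of finding it. It depends on a reviewer who is almost perfectly predictable. If each review had one chance in ten of agreeing, ten purchases would suffice on average, however large the batch.

Does a little unpredictability protect the auditor in general? With many reviewers there are three difficulties. The auditor does not know whom to certify, and trying each procedure in turn loses a factor of $K$. The evaluator can select a lucky combination of purchases from exponentially many, even if each is individually unpredictable. Finally, a review may be useless until its key is bought, and their prices may be far apart.

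Our main result is that these difficulties together cost one logarithm of the number of procedures. If each purchase is $\tau$-unpredictable, a single policy pays $O(\tau^{-1}\log K)$ times the expected price of the cheapest certificate for the winner (Theorem~\ref{th:main}). For constant $\tau$ this is the order that the algorithm of \cite{bm} attains by inspecting the entire record. No policy can improve the order (Theorem~\ref{th:lower}).

Bui and Mai leave open whether an online policy can have a comparable guarantee for several reviewers and categorical answers under a stated population model. No valid policy pays less than the cheapest certificate, so Theorem~\ref{th:main} gives such a guarantee for certifying the winner under every $\tau$-unpredictable model at once. Reviewers may differ, errors may be linked across items, and no development data are needed.

Section~\ref{sec:other} examines the boundary of the result. It extends to any additive real scores when only keys are bought (Theorem~\ref{th:real}). It does not extend to the stopping rule of \cite{bm} that accepts every procedure within a tolerance of the best. For that rule the ratio is still independent of batch size and prices, but it is nearly linear in $K$ (Proposition~\ref{prop:tol}).

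\section{Setting and terminology}\label{sec:setting}
The record has one row for each item. A row holds the verified answer and the answer released by each procedure. Some entries are visible at the start, and the rest are for sale. Table~\ref{tab:terms} lists the terms, most of which come from \cite{bm}.

Items are $t=1,\dots,N$ and procedures are $i=0,\dots,K-1$, with $K\ge2$. The key $y_t$ and the answers $x_{ti}$ lie in a finite set with at least two elements. Each initially hidden field has a positive rational price. Every set $A$ of revealed fields is understood to contain the initially visible ones, and $c(A)$ is the price of the others. The score of procedure $i$ is $\sum_t\one\{x_{ti}=y_t\}$. We write $H_m=\sum_{a=1}^m1/a$ and $[x]_+=\max\{x,0\}$.

\begin{table}[htbp]
\centering\small
\caption{Terms.}\label{tab:terms}
\begin{tabular}{p{27mm}p{115mm}}\toprule
Term & Meaning\\\midrule
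Field & The key of an item, or one procedure's answer on it.\\
Completion & Any assignment to all fields that agrees with the revealed ones.\\
Winner & The procedure of highest score, with ties going to the smallest index.\\
Certificate for $i$ & Revealed fields all of whose completions have winner $i$.\\
$C^*$ & The price of the cheapest certificate in the completed record.\\
Valid policy & A rule for buying fields that always ends with a certificate.\\\bottomrule
\end{tabular}
\end{table}

For $j\ne i$, let $u_{tij}(A)$ be the maximum of $\one\{x_{tj}=y_t\}-\one\{x_{ti}=y_t\}$ over completions of $A$. It never increases as $A$ grows, and
\begin{equation}\label{eq:u}
u_{tij}(A)=\begin{cases}
1-\one\{x_{ti},x_{tj}\in A\text{ and }x_{ti}=x_{tj}\},&y_t\notin A,\\
\one\{x_{tj}\notin A\text{ or }x_{tj}=y_t\}-\one\{x_{ti}\in A\text{ and }x_{ti}=y_t\},&y_t\in A.
\end{cases}
\end{equation}
Items can be completed separately, so the largest possible lead of $j$ over $i$ is $U_{ij}(A)=\sum_tu_{tij}(A)$. Hence $A$ certifies $i$ exactly when
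\begin{equation}\label{eq:stop}
U_{ij}(A)\le h_{ij}\quad\text{for every }j\ne i,
\end{equation}
where $h_{ij}=0$ for $j>i$ and $h_{ij}=-1$ for $j<i$.

\paragraph{Unpredictable evidence.}
A \emph{source} supplies the value of each field when it is bought. It is \emph{$\tau$-unpredictable} if, conditionally on the entire past and for each revealed field of the same item, the new value equals that field with probability at least $\tau$ and differs from it with probability at least $\tau$. The source may know the policy and its past coin tosses. After the audit it may fill in the unbought fields in any way, including one that minimizes $C^*$.

This covers every joint law under which each hidden field, given all the others, takes each value with probability at least $\tau$. For example, take any record with at most $q$ options per item, and independently redraw each hidden field uniformly with probability $\varepsilon$. Then $\tau=\varepsilon/q$ is admissible.

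\paragraph{A worked example.}
Take $K\ge3$ binary items with all answers visible. On the $j$th item, counted from zero, procedure $j$ alone dissents. If tied procedures are acceptable, one key showing that $j$ is right settles the choice, and an evaluator can go straight to it. To be the winner, $j$ must also show that each earlier dissenter is wrong. An auditor who opens the keys in menu order finds exactly that certificate. In general, a unique winner must present evidence against every rival whose best case is better than its own. Our policy looks for that evidence before it knows the winner.

\section{Search when only keys are bought}\label{sec:keys}
Unpredictability does not remove the value of hindsight. An auditor may need $1/\tau$ purchases for each useful one. It also cannot locate a rare group of keys that are all useful together. These two losses multiply.

\begin{theorem}[A lower bound on the price of search]\label{th:lower}
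For all sufficiently large $K$ and all $\tau\in[1/K,1/2]$, there is an instance with visible binary answers, unit prices and independent $\tau$-unpredictable keys on which every valid policy has expected price $\Omega(\tau^{-1}\log K)\,\E C^*$. The policy may know the law and use unlimited computation.
\end{theorem}
\begin{proof}
Put $n=K-1$, $m=\lceil\ln^2n\rceil$, $T=\lceil\tau^{-2m}\rceil$ and $s=\lfloor m\ln n/4\rfloor$. Create $T$ groups of $m$ items. In each group, each rival $j\ge1$ dissents from procedure~0 on exactly one item. Call a set of items \emph{sparse} if it has at most $s$ items in total and at most $3m/4$ in each group.

We can place the dissents so that every sparse set misses all dissents of some rival. Place them uniformly and independently. Since $1-x\ge e^{-2x}$ on $[0,3/4]$, a fixed sparse set misses a given rival with probability at least $e^{-2s/m}\ge n^{-1/2}$. It therefore meets all rivals with probability at most $e^{-\sqrt n}$. There are at most $(mT+1)^s=e^{O(\ln^6n)}$ sparse sets, so a suitable placement exists.

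Each item is independently \emph{live} with probability $\tau$, meaning that procedure~0 is right on it. Add $T-1$ visible items on which only procedure~0 is right. Initially $U_{0j}=1$. Opening a dissent of $j$ lowers this by two if the item is live, and leaves it unchanged otherwise. Thus procedure~0 is certified exactly when the opened live items meet every rival.

Except with probability $\exp(-\tau^{-m})\le1/(mT)$, some group is entirely live. Then procedure~0 wins and $C^*\le m$. Hence $\E C^*\le m+1$.

Consider the first $Q=\lfloor s/(4\tau)\rfloor$ purchases of any policy. By Markov's inequality, they include more than $s$ live items with probability at most $1/4$. When a group is first touched, its keys are independent of the past. By Hoeffding's inequality, the probability that some touched group has more than $3m/4$ live items is at most $Qe^{-m/8}=o(1)$. With probability $3/4-o(1)$, therefore, procedure~0 wins and the opened live items are sparse, so the policy has not finished. Its expected price is at least $Q/2=\Omega(\tau^{-1}m\log K)$.
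\end{proof}

\section{Search when reviews and keys are both priced}\label{sec:paid}
The lower bound uses equal prices, independent keys and free reviews. Removing all three restrictions, and hiding the law from the auditor, costs only a constant factor more.

\begin{theorem}[Search without a model]\label{th:main}
There is a valid randomized polynomial-time policy, using only prices and revealed values, whose total price $C$ satisfies
\[
\E C=O(\tau^{-1}\log K)\,\E C^*
\]
for every $\tau$-unpredictable source. For each fixed $B_0>0$, it also satisfies $\E[C\,\one\{C^*\le B_0\}]=O(\tau^{-1}\log K)\,B_0$. The implied constants are absolute.
\end{theorem}

The policy guesses a budget $B$. A procedure is \emph{refuted} if no completion of the current evidence contains a certificate for it of price at most $B$. We first show how to certify or refute one named procedure. We then show how to refute a constant fraction of any shortlist at expected price $O(B/\tau)$.

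\subsection{Certifying one named procedure}
A \emph{bundle} is a set of hidden fields on one item. The routine below uses the bundles of \cite{bm}, but values each by what it might reveal.

\begin{lemma}[One procedure]\label{lem:one}
Fix $i$, $B$ and any integer thresholds $h_{ij}$. A polynomial-time routine either reaches \eqref{eq:stop}, or correctly declares that no completion contains a set of price at most $B$ satisfying \eqref{eq:stop}. From any history, its expected price is at most $2(H_{K-1}+1)B/\tau$.
\end{lemma}
\begin{proof}
Let $R=\sum_{j\ne i}[U_{ij}-h_{ij}]_+$ be the current deficit. For a bundle $X$ on item $t$, let $g(X)$ count the rivals of positive deficit whose $u_{tij}$ falls for some values of $X$. While $R>0$, choose a bundle with $g(X)>0$ that minimizes $\theta=c(X)/g(X)$. Buy it, let $\gamma$ count those of its $g(X)$ rivals for which $u_{tij}$ did fall, and add $\theta\gamma$ to a tally that starts at zero. Give up if there is no such bundle, if the chosen bundle costs more than $2B$ (before buying it), or if the tally exceeds $2H_{K-1}B$.

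To find $X$, try the at most four choices of whether to include $y_t$ and $x_{ti}$. Each further answer then adds zero or one to $g$, independently of the others. It suffices to sort the useful answers by price and try each prefix.

Suppose some completion contains a set $D$ that satisfies \eqref{eq:stop}, and let $D_t$ be its part on item $t$. At any step, the unbought part of $D_t$ has $g\le\min\{K-1,\lfloor c(D_t)/\theta\rfloor\}$. It lowers each $u_{tij}$ by at most two. Since buying all of $D$ removes the deficit,
\[
R\le G(\theta),\qquad G(x)=2\sum_t\min\{K-1,\lfloor c(D_t)/x\rfloor\}.
\]
In particular a useful bundle exists, and $c(X)=\theta g(X)\le\theta R\le2c(D)$. At the first step with $\theta\ge x$ we have $R\le G(x)$, and every step lowers $R$ by at least $\gamma$. Thus the tally is
\[
\int_0^\infty\sum_{\text{steps with }\theta\ge x}\gamma\;dx\le\int_0^\infty G(x)\,dx=2H_{K-1}\,c(D).
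\]
So the routine gives up only when every such $D$ costs more than $B$.

For each rival counted by $g(X)$, the value $u_{tij}$ falls with probability at least $\tau$. To see this, consider the three fields $y_t,x_{ti},x_{tj}$. If at most one was revealed, then $u_{tij}=1$ and $X$ must reveal a second. By \eqref{eq:u}, the bound falls at that moment if $x_{ti}=x_{tj}$, $x_{ti}=y_t$ or $x_{tj}\ne y_t$, according to which two are revealed. If two were already revealed, the bound falls when the third is a correct $x_{ti}$, a wrong $x_{tj}$, or a key equal to $x_{ti}$. In the last case the two answers differ, since the rival was counted.

Each step therefore adds at least $\tau c(X)$ to the tally in conditional expectation. It adds at most $c(X)\le2B$, so the final tally is at most $2(H_{K-1}+1)B$. The price bound follows.
\end{proof}

\subsection{Refuting many procedures at once}\label{sec:round}
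Give every procedure on the shortlist the same allowance, and spend it on evidence against that procedure. Its answers are charged to it alone. The price of a key is shared. A cheap certificate cannot match this spending against many procedures at once, so it cannot overtake many procedures that are still ahead of its own candidate.

The next lemma sets the shares. Suppose that at most $N$ keys have prices $c_t$, and that each of $k$ procedures is \emph{exposed} on some of them. Given bids $\beta_j>0$, define
\begin{equation}\label{eq:fund}
V_t=\sum_{j\text{ exposed on }t}\beta_j,\quad
z_t=\min\{1,[2V_t/c_t-1]_+\},\quad
p_{tj}=\frac{c_t\beta_j}{V_t},\quad
\sigma_j=\sum_tz_tp_{tj},
\end{equation}
with $p_{tj}=0$ if $j$ is not exposed on $t$. We will buy key $t$ with probability $z_t$ and charge $p_{tj}$ to $j$. The shares of a bought key sum to its price, and
\begin{equation}\label{eq:facts}
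z_t>0\ \Rightarrow\ p_{tj}\le2\beta_j,\qquad\qquad z_t<1\ \Rightarrow\ V_t<c_t.
\end{equation}

\begin{lemma}[Sharing the price of keys]\label{lem:fund}
For any allowance $b>0$, one can compute in polynomial time bids $\beta_j\in(0,b]$ such that $\sigma_j\le3b/2$ for all $j$, and $\sigma_j\ge b/2$ whenever $\beta_j<b$.
\end{lemma}
The proof is in Appendix~\ref{app:fund}. Now fix a shortlist $P$ of $k\ge2$ procedures, put $\Delta=150B/k$, and take $b\ge\Delta$. A \emph{round} has three steps.

\begin{enumerate}
\item \emph{Answers.} For each $j\in P$, sort its hidden answers by increasing price and select the longest prefix costing at most $b$. Let $\alpha_j$ be the price of the next answer, or $\infty$ if there is none. Visit the items in turn. If an item's key is hidden and costs no more than the selected answers on that item together, buy it. Then buy those answers. Call the item \emph{keyed} if its key is revealed before them.
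\item \emph{Keys.} Let $a_t$ be a most frequent value among the revealed answers of $P$ on item $t$, or any value if there are none. On an item with a hidden key, $j$ is exposed if its answer is hidden or differs from $a_t$. Apply Lemma~\ref{lem:fund}. Visit these items in turn and buy each key with probability $z_t$, using a fresh coin.
\item \emph{Ranking.} For revealed fields $S$, let $o_{tj}(S)$ be the maximum of $\one\{x_{tj}=y_t\}-\one\{a_t=y_t\}$ over completions of $S$. With $A$ the evidence now held, rank $P$ by decreasing $O_j=\sum_to_{tj}(A)$, breaking ties toward the smaller index.
\end{enumerate}
Step~1 costs at most $2kb$. Step~2 has expected price $\sum_j\sigma_j\le3kb/2$. Thus a round has expected price at most $4kb$. On an item whose key is in $A$,
\begin{equation}\label{eq:o}
o_{tj}(A)=\one\{x_{tj}\notin A\text{ or }x_{tj}=y_t\}-\one\{a_t=y_t\}.
\end{equation}

For each ordered pair of distinct $i,j\in P$, we record the purchases that favoured $i$ against $j$.
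\begin{itemize}
\item An answer $x_{tj}$ bought in step~1 is \emph{credited} if the item is keyed and $x_{tj}\ne y_t$. On an item that is not keyed, it is credited if $x_{ti}$ remains hidden or equals $x_{tj}$. Let $E^1_{ij}$ be the total price of credited answers.
\item An item \emph{separates} $i$ from $j$ unless both answers are revealed and equal. Consider a key bought in step~2 on a separating item where $j$ is exposed. If $x_{ti}$ is revealed, the key is \emph{credited} when $y_t=x_{ti}$. If only $x_{tj}$ is revealed, it is credited when $y_t\ne x_{tj}$. If both are hidden, it is always credited. Let $E^2_{ij}$ be the sum of $p_{tj}$ over credited keys.
\end{itemize}
Call the pair $(i,j)$ \emph{paid} if
\[
(\alpha_j\ge\Delta\ \text{ or }\ E^1_{ij}\ge11\Delta)\qquad\text{and}\qquad(\beta_j\ge\Delta\ \text{ or }\ E^2_{ij}\ge11\Delta).
\]
Let $g_i$ be the number of procedures $j$ ranked above $i$ for which $(i,j)$ is paid. The auditor can compute $g_i$ from what it has seen. The next lemma uses no probability.

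\begin{lemma}[A price floor]\label{lem:floor}
In every completion of $A$, every certificate for $i\in P$ costs at least $g_i\Delta/2$. In particular, $i$ is refuted if $g_i\ge k/72$.
\end{lemma}
\begin{proof}
Fix a completion of $A$ and a certificate $D$ for $i$ in it. For $j\in P$, let $n_1$ count the answers of $j$ in $D\setminus A$. Let $n_2$ count the keys in $D\setminus A$ on which $j$ is exposed. Define the \emph{debt} $d_j$ as the sum of:
\begin{enumerate}
\item[(i)] the price of $j$'s answers in $D$;
\item[(ii)] the price of $j$'s step-1 answers on items that are not keyed and whose key is in $D$;
\item[(iii)] the shares $p_{tj}$ of the step-2 keys in $D$, together with $\beta_jn_2$.
\end{enumerate}
Sum over $j$. Part (i) is at most the price of the answers in $D$. Part (ii) is at most the price of the keys in $D$, by the rule in step~1. So is part (iii), by \eqref{eq:facts}. Hence $\sum_jd_j\le2c(D)$. It remains to prove that $d_j\ge\Delta$ whenever $j$ ranks above $i$ and $(i,j)$ is paid.

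Fix such a $j$ and put
\[
e_t=u_{tij}(D)-\big(o_{tj}(A)-o_{ti}(A)\big).
\]
Either $O_j\ge O_i+1$, or $O_j=O_i$ and $j<i$. In both cases \eqref{eq:stop} gives $\sum_te_t\le-1$. This is where the tie rule is used. We bound the terms from below in three ways.

\emph{(a) Always $e_t\ge-2$, and $e_t\ge0$ unless $t$ is counted by $n_1$ or $n_2$.} The first claim holds because $u_{tij}\ge-1$ and $o_{tj}-o_{ti}\le1$. On an uncounted item, $o_{tj}(A\cup D)=o_{tj}(A)$: either $D$ adds neither $x_{tj}$ nor $y_t$, or $x_{tj}=a_t$ is already revealed and both values are zero. Consequently
\[
u_{tij}(D)\ge u_{tij}(A\cup D)\ge o_{tj}(A\cup D)-o_{ti}(A\cup D)\ge o_{tj}(A)-o_{ti}(A).
\]

\emph{(b) A credited answer counted in neither (i) nor (ii) has $e_t\ge1$.} Here $x_{tj}\notin D$. Suppose the item is keyed. Changing $x_{tj}$ to $y_t$ gives a completion of $D$, so $u_{tij}(D)\ge1-\one\{x_{ti}=y_t\}$. By \eqref{eq:o}, $o_{tj}(A)-o_{ti}(A)\le-\one\{x_{ti}=y_t\}$. If the item is not keyed, then $y_t\notin D$ and $u_{tij}(D)=1$. Also $o_{tj}(A)\le o_{ti}(A)$, because $i$'s answer is hidden or the same as $j$'s.

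\emph{(c) A credited key outside $D$, on an item not counted by $n_1$, has $e_t\ge1$.} If $A$ contains $x_{tj}$ but not $x_{ti}$, then $o_{tj}(A)-o_{ti}(A)=-1$, while $u_{tij}(D)\ge0$. In the other cases, either $x_{tj}\notin A$ and hence $x_{tj}\notin D$, or the two answers differ. Thus $u_{tij}(D)=1$. In these cases $i$'s answer is hidden or correct, so $o_{tj}(A)\le o_{ti}(A)$.

Let $s$ count the items with $e_t\ge1$. From (a) and $\sum_te_t\le-1$ we obtain
\begin{equation}\label{eq:contra}
s+1\le2(n_1+n_2).
\end{equation}
Suppose $d_j<\Delta$. Then $\alpha_j\ge\Delta$ forces $n_1=0$. If $\alpha_j<\Delta$, we have $n_1\le\Delta/\alpha_j$, and the answers in (b) cost at least $10\Delta$ in total and at most $\alpha_j$ each. In both cases $s\ge10n_1$.

Likewise $\beta_j\ge\Delta$ forces $n_2=0$. If $\beta_j<\Delta$, we have $n_2\le\Delta/\beta_j$, and the credited keys outside $D$ have shares of at least $10\Delta$ in total and at most $2\beta_j$ each. In both cases (c) gives $s\ge5n_2-n_1$. Therefore
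\[
2(n_1+n_2)\le2n_1+\tfrac25(s+n_1)\le\tfrac{16}{25}s,
\]
contradicting \eqref{eq:contra}. Finally, $g_i\ge k/72$ gives $c(D)\ge150B/144>B$.
\end{proof}

Unpredictability enters only in showing that enough pairs are paid.

\begin{lemma}[Progress]\label{lem:progress}
If $b\ge320\Delta/\tau$, then from any history, with probability at least $3/4$, at least $k/72$ procedures have $g_i\ge k/72$.
\end{lemma}
\begin{proof}
Call $(i,j)$ \emph{eligible} if $\beta_j\ge\Delta$, or if the items separating $i$ from $j$ contribute at least a quarter of $\sigma_j$. Eligibility is determined before any step-2 key is bought.

On an item where $j$ is exposed, at least $k/2$ other procedures are separated from $j$. If its answer is hidden, all $k-1$ are. Otherwise its answer occurs no more often than $a_t$ among the revealed answers, so it occurs at most $k/2$ times. If $\beta_j<\Delta$ and $f$ pairs $(i,j)$ are eligible, averaging over $j$'s spending gives $f+(k-f)/4\ge k/2$. Hence every $j$ has at least $k/3$ eligible partners. Whatever the ranking, a procedure with $r$ others above it has at least $k/3-r$ eligible partners below it. The number of eligible pairs with $j$ above $i$ is therefore at least
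\[
\sum_{r\ge0}[k/3-r]_+\ge k^2/18.
\]

We use a standard tail bound. Let $Z=\sum_tw_tI_t$, with fixed weights $w_t\in[0,2\Delta]$. Suppose each indicator $I_t$ has conditional probability at least a fixed $\pi_t$ given the past, and $\sum_tw_t\pi_t\ge40\Delta$. The inequality $1-e^{-x}\ge(1-1/e)x$ on $[0,1]$ and successive conditioning give $\E e^{-Z/(2\Delta)}\le e^{-20(1-1/e)}$. Thus
\begin{equation}\label{eq:tail}
\Pr(Z<11\Delta)\le e^{5.5-20(1-1/e)}<10^{-3}.
\end{equation}

If $\alpha_j<\Delta$, the selected answers of $j$ cost less than $\Delta$ each and at least $b-\Delta\ge b/2$ together. Given the history before its item is visited, each is credited with probability at least $\tau$. For the event $x_{ti}=x_{tj}$, apply unpredictability to whichever answer is revealed second. So \eqref{eq:tail} applies to $E^1_{ij}$.

Now condition on step~1. If $\beta_j<\Delta$ and $(i,j)$ is eligible, the separating items have $\sum z_tp_{tj}\ge b/8$. Those with $z_tp_{tj}>0$ have $p_{tj}\le2\Delta$, and their keys are bought and credited with conditional probability at least $\tau z_t$. So \eqref{eq:tail} applies to $E^2_{ij}$.

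The expected number of eligible pairs that are not paid is at most $0.002k^2$. With probability at least $3/4$ it is below $k^2/36$, and then $\sum_ig_i\ge k^2/36$. If fewer than $k/72$ procedures had $g_i\ge k/72$, this sum would be less than $k^2/72+k^2/72$.
\end{proof}

\subsection{The complete policy}
The policy stops as soon as its evidence is a certificate. Until then it runs a \emph{stage} for each $B=c_{\min},2c_{\min},4c_{\min},\dots$, where $c_{\min}$ is the smallest price. All evidence is kept from one stage to the next.
\begin{enumerate}
\item Let $P$ be the whole menu.
\item While $k=|P|\ge2$, run a \emph{phase}: perform rounds with $b=\Delta,2\Delta,4\Delta,\dots$ until one gives at least $k/72$ procedures with $g_i\ge k/72$, and delete those procedures. If $b$ reaches the total price of all hidden fields, buy them all instead.
\item Apply Lemma~\ref{lem:one} to the remaining procedure. If it is refuted, begin the next stage.
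\end{enumerate}
The top-ranked procedure in a round has $g_i=0$, so exactly one procedure reaches step~3.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $b_0\le640\Delta/\tau$ be the first allowance in a phase that is at least $320\Delta/\tau$. By Lemma~\ref{lem:progress}, the phase has expected price at most
\[
4kb_0+\sum_{\ell\ge0}4^{-\ell}\cdot4k\,2^\ell b_0=12kb_0=O(B/\tau).
\]
A stage has $O(\log K)$ phases. Adding the price in Lemma~\ref{lem:one}, its expected price from any history is $O(\tau^{-1}B\log K)$.

A stage ends without a certificate only after refuting every procedure. Then $C^*>B$, however the record is completed. If the first stage is entered, then $C^*\ge c_{\min}$. So every entered stage has $B\le2C^*$, and the entered budgets sum to at most $4C^*$. Whether a stage is entered is determined before it begins. Hence
\[
\E C=O(\tau^{-1}\log K)\sum_BB\Pr(\text{stage $B$ is entered})=O(\tau^{-1}\log K)\,\E C^*.
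\]
On the event $C^*\le B_0$, only stages with $B\le2B_0$ are entered. Summing their expected prices proves the second bound.

For every source, the numbers of stages and of rounds per phase are logarithmic in $K$ and in the ratio of the total price to $c_{\min}$. The policy therefore ends with a certificate in polynomial time.
\end{proof}

\section{Other scores and other stopping rules}\label{sec:other}
The proof used exact-match scores and a unique winner. When only keys are bought, the price bound does not need the first assumption. It does need the second.

\subsection{Arbitrary real scores}
Suppose that only keys are hidden and that procedure $j$ earns a known real score $s_{tj}(y_t)$ on item $t$. This includes weighted items, partial credit, and the evaluation of a multiclass linear classifier on priced discrete features. Define $u_{tij}$ and $U_{ij}$ using these scores. A certificate for $i$ now requires $U_{ij}\le0$ for $j>i$ and $U_{ij}<0$ for $j<i$.

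\begin{theorem}[Any additive scores]\label{th:real}
Suppose each key, when bought, takes each of its values with conditional probability at least $\tau$. There is a valid policy, knowing neither the source nor $\tau$, with expected price $O(\tau^{-1}\log K)\,\E C^*$. The constant does not depend on the scores.
\end{theorem}
\begin{proof}
We keep the stages and phases and modify the round. There is no step~1.

\emph{References.} Let $\delta_t(i,j)$ be the maximum minus the minimum of $s_{tj}-s_{ti}$. This is a pseudometric on $P$. Let $\rho_j$ be the least radius of a closed ball about $j$ containing more than half of $P$, and let $r_t$ be a procedure of smallest such radius. The balls of $j$ and $r_t$ intersect, so $v_{tj}:=\delta_t(j,r_t)\le2\rho_j$. Say that $t$ separates $i$ from $j$ if $\delta_t(i,j)\ge v_{tj}/2$. When $v_{tj}>0$, at least $k/2$ other procedures are separated from $j$. Define $o_{tj}$ as the maximum of $s_{tj}-s_{tr_t}$ over completions, and rank by $O_j=\sum_to_{tj}(A)$.

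\emph{Shares.} Procedure $j$ offers $w_{tj}=\min\{\beta_jv_{tj},\Delta\}$ for hidden key $t$. Use $V_t=\sum_jw_{tj}$ and $p_{tj}=c_tw_{tj}/V_t$ in \eqref{eq:fund}, with $p_{tj}=0$ when $w_{tj}=0$. Choose a cap $\bar\beta_j>0$ at which $w_{tj}=\Delta$ whenever $v_{tj}>0$. The spending $\sigma_j$ is continuous in the bids and vanishes at $\beta_j=0$. Apply Brouwer's theorem to the map that adds $b-\sigma_j$ to $\beta_j$ and truncates to $[0,\bar\beta_j]$. At a fixed point, $\sigma_j\le b$, with equality unless $\beta_j=\bar\beta_j$. Buy keys with probabilities $z_t$. Credit a key on a separating item if its value minimizes $s_{tj}-s_{ti}$. Call $(i,j)$ paid if $\beta_j=\bar\beta_j$ or $E^2_{ij}\ge11\Delta$.

\emph{Price floor.} For a certificate $D$ for $i$, let $d_j$ be the sum of $p_{tj}$ over this round's keys in $D$ and of $w_{tj}$ over $D\setminus A$. Then $\sum_jd_j\le c(D)$. Suppose $j$ ranks above $i$, so that $\sum_te_t<0$ with $e_t$ defined as before. We have $e_t\ge-v_{tj}$ on $D\setminus A$ and $e_t\ge0$ elsewhere. On a credited key outside $D$,
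\[
e_t=\delta_t(i,j)\ge v_{tj}/2\ge p_{tj}/(4\beta_j).
\]
Suppose $(i,j)$ is paid and $d_j<\Delta$. Then no offer of $j$ on $D\setminus A$ is truncated. So $\sum_{t\in D\setminus A}v_{tj}$ is less than $\Delta/\beta_j$, and it is zero if $\beta_j=\bar\beta_j$. If $\beta_j<\bar\beta_j$, the credited keys outside $D$ contribute at least $10\Delta/(4\beta_j)$. In both cases $\sum_te_t\ge0$, a contradiction. Thus Lemma~\ref{lem:floor} holds. The proof of Lemma~\ref{lem:progress} applies with $\beta_j=\bar\beta_j$ in place of $\beta_j\ge\Delta$, because $p_{tj}\le2\Delta$ whenever $z_t>0$.

\emph{The last procedure.} In place of Lemma~\ref{lem:one}, use the same round with $r_t=i$ on every item. The bidders are the $k$ rivals not yet beaten, and $\Delta=150B/k$. Now $O_j-O_i=U_{ij}(A)$, so a rival is unbeaten exactly when it ranks above $i$. Every item separates $i$ from every bidder. Double $b$ until at least $3k/4$ of the pairs $(i,j)$ are paid. By \eqref{eq:tail}, this has expected price $O(B/\tau)$. If at least $k/2$ rivals remain unbeaten, at least $k/4$ of them are paid, so $c(D)\ge k\Delta/4>B$ and $i$ is refuted. Otherwise the number of unbeaten rivals has halved, and we repeat. After $O(\log K)$ repetitions, $i$ is certified or refuted. The sum over stages is unchanged.
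\end{proof}
We do not claim that this fixed point can be computed in polynomial time.

\subsection{Accepting ties or a shortfall}
The stopping rule of \cite{bm} sets every $h_{ij}$ in \eqref{eq:stop} to one integer tolerance $h\ge0$. Let $C_h^*$ be the cheapest certificate under this rule, with exact-match scores. Several procedures may now be acceptable on the same record, and the evaluator can choose the luckiest of them.

\begin{proposition}[Several acceptable choices]\label{prop:tol}
For every $h\ge0$, a polynomial-time policy that uses no model reaches this stopping rule at expected price $O(\tau^{-1}K\log K)\,\E C_h^*$ for every $\tau$-unpredictable source. There are instances with $h=0$ and $\tau=1/2$ on which every policy that reaches it pays $\Omega(K/\log^2K)\,\E C_0^*$.
\end{proposition}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:one} to every procedure in each stage and sum over stages as before.

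For the lower bound, let $w=\lfloor\log_2(K/(2\ln K))\rfloor$. Give each procedure a block of $w$ binary items on which it alone dissents. All answers are visible. Keys are independent, uniform and of unit price. A block is \emph{perfect} if its owner is right throughout, and opening a perfect block certifies its owner. No block is perfect with probability $(1-2^{-w})^K\le K^{-2}$. Hence $\E C_0^*=O(\log K)$.

A procedure whose block has not been shown to be perfect can be certified only after a key has been opened in each of the other $K-1$ blocks. So a policy that stops within $2^{w-1}<K-1$ purchases has touched a perfect block. This has probability at most $2^{w-1}2^{-w}=1/2$. Its expected price is at least $2^{w-2}=\Omega(K/\log K)$.
\end{proof}

\section{Related work}
Earlier guarantees differ in what the auditor knows and in whom it must compete with. Here it knows no law and competes with an evaluator who knows the record.

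\paragraph{Certificates on a fixed batch.}
The model and the question come from Bui and Mai \cite{bm}. Lemma~\ref{lem:one} adapts their bundles and sorting step, together with the harmonic charging argument for greedy covering \cite{wolsey}. Theorem~\ref{th:lower} uses their encoding of set cover. Their optimal online policy treats two binary procedures under a known law with independent, identically distributed items. Kuboyama \cite{kuboyama} studies the gap between search and hindsight for selective prediction, and Sui and Tang \cite{sui} use the hindsight benchmark for top-$k$ selection.

\paragraph{Competing with hindsight.}
Charikar et al.\ \cite{priced} compare priced queries with the cheapest proof on worst-case inputs. The closest stochastic result is due to Megow and Schl\"oter \cite{ms}. They find the cheapest of $m$ sets, together with its value, at expected competitive ratio $O(\tau^{-1}\log^2m)$. They assume unit prices and independent values, each above the midpoint of its interval with probability at least $\tau$. They prove a lower bound of order $1/\tau$ and a separate computational lower bound of order $\log m$. Requiring the value makes all certificates cover a common threshold. A certificate for the winner's identity has no such threshold, which is the difficulty addressed in Section~\ref{sec:round}. The two assumptions on the values also differ, so neither result contains the other. Our source is a semi-random source in the sense of Santha and Vazirani \cite{sv}, used in the spirit of smoothed analysis \cite{st}. The example in Proposition~\ref{prop:tol} is a version of the known gap between expected certificate cost and expected evaluation cost for DNF formulas \cite{ahku}.

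\paragraph{Competing with the best policy.}
For known independent laws, constant-factor approximations exist for one threshold function \cite{dhk} and for plurality elections \cite{hls}. Ghuge, Gupta and Nagarajan \cite{ggn} obtain $O(d^2\log d)$ for explainable evaluation of $d$ halfspaces. Building on \cite{jlls}, they compare the reward that only the algorithm collects with the reward that only the benchmark collects, at one critical scale. Lemma~\ref{lem:floor} makes a comparison of this kind for many procedures at once, each at the scale set by its own bid. Ghuge, Moondra and Singh \cite{gms} study certification under correlated laws, using either a nonadaptive benchmark or a structured law.

\paragraph{Paying for public goods.}
The use of personal prices to rule out cheap deviations is the classical argument that a Lindahl equilibrium lies in the core \cite{foley}. It was brought to participatory budgeting by Fain, Goel and Munagala \cite{fgm}. Kroer and Peters \cite{kp} give a convex program for such equilibria with funding caps. Lemma~\ref{lem:fund} is an approximate equilibrium of this type, and we claim no novelty for it. Its use to refute hindsight certificates appears to be new.

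\section{Scope and implications}
The returned choice is correct on the audited batch for every source, as is every refutation made along the way. Unpredictability is needed only for the price.

The theorems limit the value of a population model. Up to the factor $O(\tau^{-1}\log K)$, no model of the reviewers can lower the expected price of certifying the winner, because even the completed record cannot. This says little when $\tau$ is very small, as it may be for nearly deterministic reviewers or free-form answers. The constants in the proofs are large, and we report no experiments.

Two questions remain. One is whether Theorem~\ref{th:real} has a polynomial-time version. The other is how much extra tolerance an auditor needs to recover a logarithmic ratio against $C_h^*$.

\section{Conclusion}
Search can cost linearly more than proof only when some evidence is almost predictable, the menu is very large, or many choices are acceptable. For a unique winner and $\tau$-unpredictable evidence, the worst ratio is $\Theta(\tau^{-1}\log K)$ throughout $1/K\le\tau\le1/2$. An auditor can attain it in polynomial time, with any prices for reviews and keys, without a model of the record.

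\appendix
\section{Proof of Lemma~\ref{lem:fund}}\label{app:fund}
We lower the bid of a procedure that spends too much and raise the bid of one that spends too little. A potential function shows that these adjustments end.

Let $\eta=1/(16Nk)$ and start with every $\beta_j=b$. If some $\sigma_j>3b/2$, divide $\beta_j$ by $1+\eta$. If some $\sigma_j<b/2$ has $\beta_j<b$, multiply $\beta_j$ by $1+\eta$. Make one move at a time. When no move applies, the bids satisfy the lemma.

By \eqref{eq:facts}, $\sigma_j\le2N\beta_j$. A bid is therefore lowered only when it exceeds $3b/(4N)$, and all bids stay in $[b/(2N),b]$. Write $\lambda_j=\ln\beta_j$ and define
\[
\Phi(\lambda)=\sum_{t:V_t>0}c_t\,\psi\big(\ln(V_t/c_t)\big)-b\sum_j\lambda_j,
\qquad
\psi(x)=\int_{-\infty}^x\min\{1,[2e^\xi-1]_+\}\,d\xi.
\]
Then $\partial\Phi/\partial\lambda_j=\sigma_j-b$.

A key with $c_t\ge2kb$ always has $z_t=0$. Any other key on which $j$ is exposed contributes $c_tz_t\phi$ to $\sigma_j$, where $\phi=\beta_j/V_t\le1$. As functions of $\lambda_j$, the quantity $z_t$ has slope between $0$ and $2\phi$, and $\phi$ has slope $\phi(1-\phi)$. The contribution thus has slope between $0$ and $2c_t$. Hence $\sigma_j$ is $4Nkb$-Lipschitz in $\lambda_j$.

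A move changes $\lambda_j$ by an amount between $\eta/2$ and $\eta$, so $\sigma_j$ changes by at most $b/4$ during it. The move therefore lowers $\Phi$ by at least $b\eta/8$. Since $|\sigma_j-b|\le2Nb$, the potential varies by at most $2Nkb\ln(2N)$ over the allowed bids. There are consequently $O(N^2k^2\log(2N))$ moves. Each bid has the form $b(1+\eta)^{-\ell}$ with $\ell=O(Nk\log(2N))$, so all tests use rational numbers of polynomial length. \qed

\begin{thebibliography}{99}\small
\bibitem{ahku} S.~R. Allen, L.~Hellerstein, D.~Kletenik and T.~\"Unl\"uyurt. Evaluation of monotone DNF formulas. \emph{Algorithmica} 77, 2017.
\bibitem{bm} T.~V. Bui and T.~Mai. Who should verify? Reviewer selection with partial information and outcome audits. arXiv:2611.26770, 2026.
\bibitem{priced} M.~Charikar, R.~Fagin, V.~Guruswami, J.~Kleinberg, P.~Raghavan and A.~Sahai. Query strategies for priced information. \emph{Journal of Computer and System Sciences} 64, 2002.
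\bibitem{dhk} A.~Deshpande, L.~Hellerstein and D.~Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. arXiv:1303.0726, 2013.
\bibitem{fgm} B.~Fain, A.~Goel and K.~Munagala. The core of the participatory budgeting problem. \emph{WINE}, 2016.
\bibitem{foley} D.~K. Foley. Lindahl's solution and the core of an economy with public goods. \emph{Econometrica} 38, 1970.
\bibitem{ggn} R.~Ghuge, A.~Gupta and V.~Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. arXiv:2111.05687, 2021.
\bibitem{gms} R.~Ghuge, J.~Moondra and M.~Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.
\bibitem{hls} L.~Hellerstein, N.~Liu and K.~Schewior. Quickly determining who won an election. arXiv:2401.10476, 2024.
\bibitem{jlls} H.~Jiang, J.~Li, D.~Liu and S.~Singla. Algorithms and adaptivity gaps for stochastic $k$-TSP. \emph{ITCS}, 2020.
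\bibitem{kp} C.~Kroer and D.~Peters. Computing Lindahl equilibrium for public goods with and without funding caps. \emph{EC}, 2025.
\bibitem{kuboyama} T.~Kuboyama. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622, 2026.
\bibitem{ms} N.~Megow and J.~Schl\"oter. Set selection under explorable stochastic uncertainty via covering techniques. arXiv:2211.01097, 2022.
\bibitem{sv} M.~Santha and U.~V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences} 33, 1986.
\bibitem{st} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM} 51, 2004.
\bibitem{sui} Y.~Sui and Y.~Tang. Certify the decision, not every score: exact top-$k$ selection from few evaluations. arXiv:2610.14996, 2026.
\bibitem{wolsey} L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica} 2, 1982.
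\end{thebibliography}
\end{document}
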